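# Consensus in Byzantine-Robust Decentralized Federated Learning: A Sharp Threshold at One Quarter

Claude

*Autonomous unpublished manuscript*

## Abstract

In server-assisted federated learning, all clients finish with the same model. Decentralized federated learning (DFL) removes the server, and recent defenses assume only that the benign clients form a connected subgraph. We determine when benign clients can still finish with one accurate model.

Without a shared random seed, on any graph with a cycle, every protocol for a nontrivial task fails with probability at least $1/4$. This holds for i.i.d. data, any sample size and any number of rounds. For a smooth non-convex risk, it holds even for approximate consensus. The constant is exact: our algorithm RELAY lets three clients approach $1/4$ on every task whose models they can check locally.

With a shared seed, consensus with small failure probability is equivalent to replicable learning by a single client. For mean estimation with three clients, the sample size is independent of the dimension above failure probability $1/4$, and at least linear in the dimension below it.

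## 1 Introduction

Federated learning (FL) [20] lets clients train a model together while keeping their data local. When a server coordinates the training, it hands one final model to everybody. Decentralized federated learning (DFL) replaces the server by peer-to-peer communication, and this guarantee disappears. A malicious client can send different messages to different neighbors and pull their models apart.

Fang et al. [10] proposed BALANCE, in which a client accepts a received model only if it is close to the client's own. Their setting is unusually permissive. A client may have many malicious neighbors and does not know how many, and the only structural assumption is that the benign subgraph is connected. They prove convergence bounds for each client separately, for strongly convex and non-convex risks. They also measure the *consensus error* between benign models and find it small, but give no guarantee for it. This leaves a basic question: **in this setting, can any protocol give the benign clients one accurate model?**

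The classical impossibility of Byzantine agreement does not settle the question. Benign clients sample from one distribution, so with enough data they nearly agree before exchanging a message. A classical proof would link two incompatible distributions by a chain of similar executions and take a union bound. The chain must lengthen as the sample size grows, so the resulting lower bound tends to zero.

**Our work.** We replace the union bound by a recursion that loses nothing along the chain. Suppose a protocol fails with probability at most $\rho$. We show that an attacker who can force one client's output with probability $a$ can force the next client's output with probability $1-\rho/a$. If $\rho<1/4$, this probability stays above $1/2$ forever, with enough slack to change the data distribution slightly at each step. The attacker can then carry a model from one distribution to another for which it is wrong.

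Our contributions are as follows.

- We prove that every protocol without a shared seed fails with probability at least $1/4$. A ring with one malicious client suffices. On a complete graph with $f$ malicious clients out of $2f+1$, the success probability is $O(\log f/f)$.
- We design RELAY, which shows that $1/4$ is exact for three clients.
- We prove that with a shared seed, consensus is equivalent to replicable learning. For mean estimation, we show that the sample size jumps by a factor of the dimension at $1/4$.

## 2 Preliminaries and Related Work

**Notations:** $\|\cdot\|$ is the Euclidean norm, and TV is total variation distance. The communication graph is $\mathcal G=(\mathcal V,\mathcal E)$, with $m=|\mathcal V|$ clients.

### 2.1 Decentralized Federated Learning (DFL)

A *task* consists of a family $\mathcal P$ of data distributions and, for each $P\in\mathcal P$, a closed set $\mathrm{Acc}(P)\subseteq\mathbb R^d$ of acceptable models. These may be the models with small excess risk, or those with small gradient. Each client holds $n$ independent samples from the same unknown $P$.

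Existing consensus guarantees restrict the attacker's presence. El-Mhamdi et al. [9] bound the fraction of malicious clients. He et al. [15] and Gaucher et al. [12] bound their weight in terms of spectral properties of the benign subgraph. Zhang et al. [22] assume a connected benign majority and identify malicious clients statistically.

### 2.2 Byzantine Agreement

Without signatures, deterministic broadcast against $f$ malicious clients is possible exactly when $m>3f$ and $\mathcal G$ is $(2f+1)$-connected [6, 11]. Our chains of benign sets come from the covering argument of Fischer, Lynch and Merritt [11].

The closest quantitative result is due to Graham and Yao [14]. They showed that the optimal failure probability of three-party broadcast is $(3-\sqrt5)/2$. Our recursion gives this constant when stopped after three steps. It is also the recursion of the Lovász local lemma on a path [21], although our failure events have no local independence. Table 1 compares the impossibility results.

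**Table 1: Impossibility results for $m\le 3f$.**

| Work | Problems covered | Failure probability ruled out |
|---|---|---|
| Civit et al. [4] | All nontrivial validity conditions | Zero (deterministic protocols) |
| Graham and Yao [14] | One-bit broadcast, worst-case input | Below $(3-\sqrt5)/2$ |
| Cohen et al. [5] | General secure computation | Below order $1/\text{rounds}$ |
| This paper | Learning tasks with i.i.d. data | Below $1/4$, for any number of rounds |

### 2.3 Replicable Learning

Following [13, 17], we call a learner $L$ with random seed $r$ *$\rho$-replicable* for a task if, for every $P\in\mathcal P$ and independent datasets $S,S'$ from $P$,
$$\Pr\big[L(S;r)=L(S';r)\in \mathrm{Acc}(P)\big]\ge1-\rho .$$
Replicability is closely tied to differential privacy [2]. Chase et al. [3] showed that isolated learners without a shared seed generally cannot make $\rho$ small. Eaton et al. [8] study approximate agreement between independently trained predictors. In these works the learners do not communicate.

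## 3 Problem Statement

**Threat Model.** The attacker chooses the benign set from an admissible family and controls all other clients. We consider two families.

- In the *connectivity model* of [10], every connected set of clients is admissible.
- In the *$f$-fault model*, every set of at least $m-f$ clients is admissible. We assume that $m\ge3$ and that all these sets are connected.

In each round, the attacker reads the messages addressed to malicious clients before sending its own.

**Attacker's Knowledge.** A *blind* attacker knows $P$, the protocol and the shared seed, if there is one, before choosing the benign set. It sees no benign data, no private coins and no messages between benign clients.

A *full-knowledge* attacker also knows all training data, as in [10], and may use it to choose the benign set. It sees all messages and all past coin tosses.

**Defender's Knowledge and Goal.** A protocol runs for any fixed number of synchronous rounds, and its messages are finite bit strings of any length. Clients know $\mathcal G$ and have private coins, but no signatures. A *seeded* protocol also gives all clients one discrete random seed, independent of the data.

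An execution *$\xi$-fails* if some benign output is unacceptable, or if two benign outputs are more than $\xi$ apart. The *$\xi$-failure probability* is the supremum over distributions and attackers. If $\xi$ is omitted, it equals $0$.

## 4 The RELAY Algorithm

RELAY runs on three clients in an oriented triangle, so each has a left and a right neighbor. Models belong to a finite ordered set $\mathcal Y$, such as the vectors of a given precision. Fix an integer $k\ge1$ and put $K=3k$.

From its own data, client $v$ computes a model $y_v$ and nested *approval sets*
$$y_v\in A_v(0)\subseteq A_v(1)\subseteq\dots\subseteq A_v(K)\subseteq\mathcal Y .$$
The set $A_v(j)$ contains the models that $v$ accepts after $j$ hops. Balls of growing radius around $y_v$ give a graded version of the BALANCE test.

The clients first relay models around the triangle. Two benign neighbors then see overlapping windows of one long word, most of which the attacker may have invented. They turn this word into constant runs separated by distant markers. The attacker can place a marker between the two benign clients, so the last step moves each boundary by a random amount. It uses the probabilities
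$$q_j=\frac{\sin((j+2)\phi)}{2\cos\phi\,\sin((j+1)\phi)},\qquad \phi=\frac{\pi}{k+2},\qquad 0\le j\le k. \tag{1}$$

Let $D_0$ be the radius of the marking rule in Lemma 3 (Appendix E).

**Algorithm 1: RELAY at client $v$.**

1. **Step I (Relaying).** Set $z_0=y_v$. For $j=1,\dots,D_0+k$:
   - Send $z_{-(j-1)}$ to the right and $z_{j-1}$ to the left.
   - Store the models received from the left and right as $z_{-j}$ and $z_j$.
   - Replace either by $y_v$ if it is outside $\mathcal Y$, or if $j\le K$ and it is outside $A_v(j)$.
2. **Step II (Marking).** Apply Lemma 3 to $z$. This gives the markers and the labels $c_i$ at positions $-k,\dots,0$.
3. **Step III (Random extension).** If $-j$ is a marker for some $1\le j\le k$, then $v$ has *stage* $j$ and acts in round $j$ of this step.
   - It is *invited* if $j=1$, or if its left neighbor announced a switch in round $j-1$.
   - If invited, it switches with probability $q_j$ and announces the switch to the right.
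4. Output $c_{-j}$ after a switch, and $c_0$ otherwise.

**Complexity analysis:** A client sends at most one model per edge per round. The number of rounds is $O(k^3+k\log^*|\mathcal Y|)$.

## 5 Theoretical Performance Analysis

The first assumption describes the networks on which consensus is hard.

**Assumption 1 (Loop).** There is a cyclic sequence of admissible benign sets $H_1,\dots,H_s$, with nonempty groups $U_1,\dots,U_s$, such that for every $j$:

- $U_j$ is a union of connected components of the subgraph induced by $H_j\cap H_{j+1}$;
- $U_j\cap U_{j+1}=\emptyset$.

We write $g=\max_j|U_j|$. The assumption holds in each of the following cases.

- **Connectivity model, with a cycle $v_1,\dots,v_s$.** Take $H_j=\{v_{j-1},v_j\}$ and $U_j=\{v_j\}$. Here $g=1$.
- **$f$-fault model, with $m\le3f$.** Partition $\mathcal V$ into three nonempty groups $U_j$ of size at most $f$, and take $H_j=U_{j-1}\cup U_j$.
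- **$f$-fault model, with a vertex cut of size at most $2f$.** Split the cut into sets $B_1,B_2$ of size at most $f$. Take $H_j=\mathcal V\setminus B_j$, and let $U_1,U_2$ be the two sides of the cut.

**Assumption 2 (Nontrivial task).** There is a TV-continuous path $(P_t)_{t\in[0,1]}$ in $\mathcal P$ with the following property. For no $N\ge1$ are there models $y_j\in\mathrm{Acc}(P_{j/N})$, $0\le j\le N$, with all steps $\|y_{j+1}-y_j\|\le\xi$.

For $\xi=0$, this holds whenever $\mathcal P$ is path-connected and two of its distributions have no acceptable model in common.

**Assumption 3 (Local checking).** For every $P$, with probability at least $1-\beta$, the approval sets of all clients $u,v$ satisfy
$$A_u(j)\subseteq A_v(j+1)\quad(0\le j<K),\qquad A_v(K)\subseteq\mathrm{Acc}(P).$$

Two standard situations provide such sets.

- **Distance test.** Suppose every local model is within $\gamma$ of the optimum. Take $A_v(j)=\{y\in\mathcal Y:\|y-y_v\|\le2j\gamma\}$. Every approved model is then within $(2K+1)\gamma$ of the optimum.
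- **Loss test.** Suppose the empirical risks are uniformly within $\gamma$ of the true risk. Let $A_v(j)$ contain the models with empirical excess risk at most $4j\gamma$. Every approved model then has excess risk at most $(4K+2)\gamma$.

We begin with protocols that have no shared seed.

**Theorem 1 (The Unseeded Setting).** *Suppose Assumption 2 holds. Consider any unseeded protocol, with any sample size and any number of rounds, against blind attackers.*

*(a) Under Assumption 1, its $\xi$-failure probability is at least $1/4$.*

*(b) In the $f$-fault model on a complete graph with $2f<m\le3f$, let $h=\lfloor f/(m-2f)\rfloor$. Its $\xi$-failure probability is at least*
$$\rho_h=\frac{h}{h+1}\,(h+1)^{-1/h}.$$

*Proof.* See Appendix A. ∎

For $m=2f+1$, part (b) bounds the success probability by $(1+\ln(f+1))/f$, although the benign clients are a majority.

**Remark (Non-convex risks).** Take the loss $w^4/4-w^2/2-\zeta w$ on $[-2,2]$, where $\zeta\in\{-1,1\}$ has mean $\theta$. The risk is smooth, and its gradient and gradient noise are bounded. Call $w$ acceptable if the gradient satisfies $|w^3-w-\theta|\le0.1$.

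Assumption 2 holds with $\xi=0.7$ as $\theta$ increases from $-1$ to $1$. Indeed, an acceptable sequence starts below $-1$ and ends above $1$. With steps of at most $0.7$, it visits $[-0.9,-0.2]$ and later $[0.2,0.9]$. The first visit requires $\theta>0$ and the second requires $\theta<0$, a contradiction.

Each client can solve this task alone with probability $1-e^{-\Omega(n)}$. Yet for any protocol, in the worst case, the benign models are non-stationary or more than $0.7$ apart with probability at least $1/4$. Hence no unseeded method can add a vanishing consensus error to a non-convex stationarity guarantee in the setting of [10].

The next theorem shows that neither the constant nor the conditions on the network can be improved.

**Theorem 2 (Matching Protocols).** *Under Assumption 3, the following hold without a seed, against full-knowledge attackers.*

*(a) On the triangle, with $K=3k$, RELAY has failure probability at most*
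$$\frac1{4\cos^2(\pi/(k+2))}+\beta=\frac14+O(k^{-2})+\beta .$$

*(b) In the connectivity model on a tree, with $K=m$, some protocol has failure probability at most $\beta$.*

*(c) In the $f$-fault model on a $(2f+1)$-connected graph with $m>3f$, with $K=1$, some protocol has failure probability at most $\beta$.*

*Proof.* See Appendix B. ∎

Theorems 1 and 2 classify all connected graphs in both threat models. Either consensus costs nothing beyond local checking, or it fails with probability at least $1/4$.

We now allow a shared seed, such as a common random initialization.

**Theorem 3 (Consensus and Replicability).** *Suppose the sample space and the model set are finite.*

*(a) Under Assumption 1, suppose a seeded protocol has failure probability at most $\rho<1/4$ against full-knowledge attackers. Then some learner with $gn$ samples satisfies, for every $P$,*
$$\Pr\big[L(S;r)=L(S';r)\in\mathrm{Acc}(P)\big]\ge(1-4\rho)^2 .$$
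*In particular, it is $8\rho$-replicable.*

*(b) A $\rho$-replicable learner with $n$ samples gives a seeded protocol with failure probability at most $4\rho$. It uses $n\lceil18\ln(m/\rho)\rceil$ samples per client and sends no messages.*

*Proof.* See Appendix C. ∎

In the connectivity model $g=1$. Thus whatever the network can reliably learn in consensus, one client can learn replicably from its own data.

**Remark (Classification).** Consider realizable learning of a finite class at small constant error and small constant $\rho$. The replicable sample size is at most polynomial in the Littlestone dimension, and tends to infinity with it [1, 2, 13]. By Theorem 3, the same is true of consensus on any fixed network with a loop. In contrast, RELAY with the loss test has a sample size governed by the VC dimension. Threshold classifiers separate the two, since they have VC dimension one and unbounded Littlestone dimension.

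The last theorem locates the transition for the simplest strongly convex risk. Samples follow $N(\theta,\frac{\delta^2}{d}I_d)$ with $\|\theta\|\le1$. The loss is $\frac12\|w-\zeta\|^2$, so the gradient variance is $\delta^2$. A model is acceptable if $\|w-\theta\|\le\varepsilon$, where $\varepsilon\le1/2$.

**Theorem 4 (The Strongly Convex Setting).**

*(a) On the triangle, for $0<\eta<1/2$, failure probability $1/4+\eta$ is achievable without a seed, against full-knowledge attackers, with*
$$n=O\!\left(\frac{\log(1/\eta)}{\eta}\cdot\frac{\delta^2}{\varepsilon^2}\right).$$

*(b) Let $0<\rho<1/4$, $\Lambda=\ln\frac{1+4\rho}{1-4\rho}$ and $d>4\Lambda$. Under Assumption 1, every seeded protocol with failure probability at most $\rho$ against blind attackers has*
$$gn\ge\left(\frac{1-4\rho}{16\Lambda}\right)^2 d\cdot\frac{\delta^2}{\varepsilon^2}.$$
*This holds even if the failure probability is averaged over $\theta$ uniform in the unit ball.*

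*Proof.* See Appendix D. ∎

For small $\rho$, the bound in (b) has order $d\delta^2/(\rho^2\varepsilon^2)$. Up to logarithms, this is the cost of replicable mean estimation found by Hopkins et al. [16]. The volume step in our proof follows their isoperimetric approach.

## 6 Discussion and Limitations

**Larger networks.** We determine the exact constant only for three clients. On larger networks with a loop, the optimal failure probability may exceed our lower bounds.

**Cryptography.** Our attackers need not be computationally efficient. With a public-key infrastructure and a bounded attacker, authenticated broadcast [7] is available, and the lower bounds do not apply.

**Worst-case distributions.** Theorem 1 concerns the worst distribution along a path. It therefore does not contradict the small consensus errors measured on particular datasets in [10]. Theorem 4(b) shows that in high dimension, hard distributions can fill a constant fraction of the parameter space.

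## 7 Conclusion and Future Work

On a graph with a cycle, a connected benign subgraph is not enough to replace the server as the source of a single model. Without a shared seed, failure probability $1/4$ is unavoidable, and three clients can approach it. With a seed, reliable consensus is the same problem as replicable learning. It remains open to find the exact failure probability on larger networks, and to decide whether efficient attackers can attain it.

## Appendix A: Proof of Theorem 1

We use the notion of *forcing* and Lemma 2 from Appendix E.

For part (a), set $h=1$, so that $\rho_h=1/4$. In both parts, let $x=(h+1)^{-1/h}$ and $a=1-x$. Then $\rho_h=x(1-x^h)$. Suppose the $\xi$-failure probability is $\rho<\rho_h$. Then for some $\tau>0$,
$$1-\frac{\rho}{1-(1-a)^h}=a+\tau . \tag{2}$$

By uniform continuity, choose $N$ such that the distributions $Q_j=P_{j/N}$ satisfy $\mathrm{TV}(Q_j^{\otimes mn},Q_{j+1}^{\otimes mn})\le\tau$. Define closed sets
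$$Y_0=\mathbb R^d,\qquad Y_{j+1}=\{y\in\mathrm{Acc}(Q_j):\operatorname{dist}(y,Y_j)\le\xi\}.$$

**Part (a).** Read the indices of $H_j$ and $U_j$ modulo $s$. We claim that, with data from $Q_j$, the set $H_j\setminus U_j$ forces $Y_j$ on $U_j$ with probability $a$. This is trivial for $j=0$.

Assume the claim for $j$. No client of $H_j\setminus U_j$ adjacent to $U_j$ belongs to $H_{j+1}$, because $U_j$ is a union of components of $H_j\cap H_{j+1}$. Also $U_j\subseteq H_{j+1}\setminus U_{j+1}$.

By Lemma 2 and (2), $H_{j+1}\setminus U_{j+1}$ forces $Y_{j+1}$ on $U_{j+1}$ with probability $a+\tau$, with data from $Q_j$. Changing the data of $U_{j+1}$ to $Q_{j+1}$ costs at most $\tau$ in every environment. This proves the claim for $j+1$.

**Part (b).** The claim is now that, with data from $Q_j$, every set of $f$ clients forces $Y_j$ with probability $a$ on every disjoint group of $m-2f$ clients.

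For the induction step, take such a set $C'$ and group $U'$, and put $H=C'\cup U'$. This set is admissible, and its complement $C$ has size $f$. The set $C'$ contains $h$ disjoint groups of size $m-2f$, and $C$ forces $Y_j$ on each. By Lemma 2 and (2), $C'$ forces $Y_{j+1}$ on $U'$ with probability $a+\tau$. We then change the distribution as before.

**Conclusion.** In both parts, a last application of Lemma 2 forces $Y_{N+1}$ with positive probability, so this set is nonempty. Tracing its definition backwards gives models $y_j\in\mathrm{Acc}(Q_j)$ with steps of at most $\xi$. This contradicts Assumption 2. ∎

## Appendix B: Proof of Theorem 2

Condition on any datasets that satisfy the inclusions in Assumption 3.

**Part (a).** By Lemma 3(iii), a benign client outputs one of its entries $z_i$ with $|i|\le3k$. This entry belongs to $A_v(K)$, so it is acceptable. It remains to bound the probability of disagreement.

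An entry received from a benign neighbor is never replaced, because $A_u(j-1)\subseteq A_v(j)$. If all three clients are benign, the word has period three. By Lemma 3(iv), all clients then output the same model.

Suppose exactly two clients $u,v$ are benign, with $v$ to the right of $u$. Their words satisfy $z^v_i=z^u_{i+1}$ wherever both sides are defined. They are therefore windows of one word, with $u$ at position $0$ and $v$ at position $1$. The markers and labels of this word are fixed before any coin is tossed.

Equation (1) gives $q_0=1$ and $q_k=0$. The identity $2\cos\phi\sin t=\sin(t+\phi)+\sin(t-\phi)$ gives, for $0\le j<k$,
$$1-q_{j+1}=\frac{\sin((j+1)\phi)}{2\cos\phi\,\sin((j+2)\phi)},\qquad q_j(1-q_{j+1})=\frac1{4\cos^2\phi}.$$
In particular, every $q_j$ lies in $[0,1]$. There are three cases.

1. *$v$ has no stage.* Then $0$ is not a marker, so $c_0=c_1$. Client $u$ has no stage or has stage $k$, and never switches. The outputs agree.
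2. *$v$ has stage $1$.* Then $0$ is a marker. By Lemma 3(i), $u$ has no stage, so it outputs $c_0$. Client $v$ switches to $c_0$ except with probability $1-q_1=q_0(1-q_1)$.
3. *$v$ has stage $j+1\ge2$.* Then $u$ has stage $j$ and $c_0=c_1$. Both clients would switch to $c_{-j}$, and $v$ is invited exactly when $u$ switches. They can disagree only if $u$ switches and $v$ does not. This has probability at most $q_j(1-q_{j+1})$.

In every case, disagreement has probability at most $1/(4\cos^2\phi)$.

**Part (b).** Root the tree and process clients by depth. A client at depth $j$ adopts its parent's model if it lies in $A_v(j)$, and otherwise uses $y_v$. The root uses its own model.

A connected benign set has a unique highest client. That client holds a model approved at its own depth. By Assumption 3, every other benign client adopts this model, and it is acceptable.

**Part (c).** Deterministic broadcast is available [6]. Each client broadcasts $y_v$, and then broadcasts which of the proposed models lie in $A_v(1)$. All clients output the first model with at least $f+1$ approvals.

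Such a model exists, because every benign proposal receives at least $m-f$ approvals. It is acceptable, because at least one of its approvals is benign. ∎

## Appendix C: Proof of Theorem 3

**Part (a).** Let $D$ denote the tuple of all datasets. Given the seed $r$, call $(P,D)$ *safe* if every attack on every $H_j$, with these datasets, causes failure with probability at most $1/4$. The attacker may choose its attack after seeing $r$ and $D$. Markov's inequality therefore gives, for every $P$,
$$\Pr_{r,D}[(P,D)\text{ is safe}]\ge1-4\rho. \tag{3}$$

Fix $r$. Build a finite directed graph with vertices $(j,S)$, where $S$ ranges over the possible data of $U_j$. For every safe $(P,D)$ and every $j$, add the arc
$$(j,D_{U_j})\longrightarrow(j+1,D_{U_{j+1}})$$
with label $\mathrm{Acc}(P)$. There are finitely many distinct labeled arcs.

The arcs of one safe pair form a directed cycle. Every connected component is therefore strongly connected, and some directed walk traverses all its labeled arcs.

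Apply Lemma 2 along this walk, as in Appendix A, with fixed datasets, $h=1$ and $\xi=0$. Consecutive arcs give their common group the same data, so no change of distribution is needed. The forcing probability $1/2$ is preserved, because $1-\frac{1/4}{1/2}=\frac12$. Hence the intersection of all labels in the component is forced with probability $1/2$, and is nonempty.

Assign to each component one model in this intersection, and to each isolated vertex any model. Let $L_j(S;r)$ be the model assigned to $(j,S)$. This definition does not depend on the true distribution.

If $(P,D)$ is safe, then
$$L_1(D_{U_1};r)=L_2(D_{U_2};r)\in\mathrm{Acc}(P).$$
Let $p$ be the probability of this last event given $r$ and $D_{U_2}$. By (3), $\mathbb Ep\ge1-4\rho$. The groups $U_1$ and $U_2$ are disjoint, so their data are independent. Two independent runs of $L_1$ with the same seed therefore give the same acceptable model with probability at least $\mathbb Ep^2\ge(1-4\rho)^2$.

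**Part (b).** Fix $P$. Let $p_r$ be the largest probability of a single acceptable output, given the seed $r$. Two runs give the same acceptable output with conditional probability at most $p_r$. Thus $\mathbb Ep_r\ge1-\rho$, and $\Pr[p_r<2/3]\le3\rho$.

Each client runs the learner on $T=\lceil18\ln(m/\rho)\rceil$ disjoint datasets and outputs the most frequent result. If $p_r\ge2/3$, Hoeffding's inequality shows that it misses the most likely output with probability at most $e^{-T/18}\le\rho/m$. A union bound over all clients completes the proof. ∎

## Appendix D: Proof of Theorem 4

**Part (a).** Apply Theorem 2(a) with $k=O(\eta^{-1/2})$, $\beta=\eta/2$ and the distance test with $\gamma=\varepsilon/(6k+1)$. Let $\mathcal Y$ be a $(\gamma/3)$-net of the unit ball, and let $y_v$ be the point of $\mathcal Y$ nearest to the local sample mean.

If that mean is within $\gamma/3$ of $\theta$, then $\|y_v-\theta\|\le\gamma$. By Gaussian concentration, this holds for all three clients with probability $1-\beta$ when $n=O(\delta^2\gamma^{-2}\log(1/\beta))$.

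**Part (b).** Let $B$ be the unit ball. Let $\rho(\theta,r)$ be the supremum of the failure probability over blind attacks, given $\theta$ and $r$. For each attack, the law of the outputs is TV-continuous in $\theta$, and the condition $\|w-\theta\|>\varepsilon$ is open. Hence $\rho(\cdot,r)$ is lower semicontinuous.

Put $\rho'=(\rho+1/4)/2$. By Markov's inequality, there is a seed $r$ for which the compact set $W=\{\theta\in B:\rho(\theta,r)\le\rho'\}$ satisfies
$$\operatorname{vol}(W)\ge(1-\rho/\rho')\operatorname{vol}(B)=e^{-\Lambda}\operatorname{vol}(B).$$

Let $\tau=1/4-\rho$, so that $1-2\rho'=1/2+\tau$. Let
$$t=\min\{\varepsilon,\ \tau\delta/\sqrt{gnd}\}.$$
Link two points of $W$ if their distance is at most $2t$. By Pinsker's inequality, the laws of $gn$ samples at linked points have TV distance at most $\tau$.

The induction of Appendix A, part (a), changes the data of only one group at a time. It therefore applies along every chain of linked points, with $\xi=0$. It gives one model that is acceptable at both ends of the chain. Every connected class of $W$ thus has diameter at most $2\varepsilon$.

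There are finitely many classes. They are compact, and their $t$-neighborhoods are disjoint subsets of $(1+t)B$. By the isodiametric inequality, each class $X$ has volume at most $\operatorname{vol}(\varepsilon B)$. The Brunn–Minkowski inequality then gives
$$\operatorname{vol}(X+tB)\ge(1+t/\varepsilon)^d\operatorname{vol}(X).$$
Summing over the classes and using $t\le\varepsilon\le1/2$, we obtain
$$e^{\Lambda}\ge\left(\frac{1+t/\varepsilon}{1+t}\right)^d\ge\left(1+\frac{t}{3\varepsilon}\right)^d\ge e^{dt/(4\varepsilon)}.$$
So $t\le4\Lambda\varepsilon/d<\varepsilon$. It follows that $\tau\delta/\sqrt{gnd}\le4\Lambda\varepsilon/d$, which is the claimed bound. ∎

## Appendix E: Useful Technical Lemmas

A *machine* communicates over a fixed set of edges. In round $t$ it emits $x_t$ and then receives $z_t$. We identify its behavior with the probability $\mu(x,z)$ of emitting the sequence $x$ when fed the sequence $z$.

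A function $\mu\ge0$ describes a machine exactly when $\sum_x\mu(x,z)=1$ and, for each $t$, the marginal of $(x_1,\dots,x_t)$ depends on $z$ only through $z_1,\dots,z_{t-1}$. For an event $E$ determined inside the machine, let $\mu_E(x,z)$ be the probability of emitting $x$ and satisfying $E$ when fed $z$.

An *environment* has independent randomness and chooses $z_t$ after seeing $x_1,\dots,x_t$. For an event $E'$ determined inside the environment, define $\kappa_{E'}(x,z)$ in the same way. Then
$$\Pr[E\cap E']=\sum_{x,z}\mu_E(x,z)\,\kappa_{E'}(x,z). \tag{4}$$

**Lemma 1 (Extraction).** *Let $0<a<1$, and suppose $\Pr[E]\ge a$ in every environment. Then there are machines $\sigma,\sigma'$ such that, pointwise,*
$$a\,\sigma\le\mu_E,\qquad \mu_{E^c}\le(1-a)\,\sigma'.$$

*Proof.* Define $V$ on histories by backward induction. On complete histories, $V=\mu_E$. For a history $\pi$ of $t-1$ rounds, set
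$$V(\pi,x_t)=\inf_{z_t}V(\pi,x_t,z_t),\qquad V(\pi)=\sum_{x_t}V(\pi,x_t).$$
All values are at most $1$, by comparison with any fixed sequence of replies.

There are countably many histories, so an environment can choose replies that attain all the infima up to an arbitrarily small total error. Hence $V(\emptyset)\ge a$.

Let $\sigma$ emit $x_t$ after $\pi$ with probability $V(\pi,x_t)/V(\pi)$, and behave arbitrarily if $V(\pi)=0$. Write $\sigma(\pi)$ for the product of its emission probabilities along $\pi$. We show by induction that $a\sigma(\pi)\le V(\pi)$. This holds for the empty history, and it implies
$$a\,\sigma(\pi,x_t,z_t)\le V(\pi,x_t)\le V(\pi,x_t,z_t).$$
On complete histories we obtain $a\sigma\le\mu_E$.

Finally, put $\sigma'=(\mu-a\sigma)/(1-a)$. It is nonnegative and satisfies the linear conditions that characterize machines. Moreover, $(1-a)\sigma'\ge\mu-\mu_E=\mu_{E^c}$. ∎

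**Definition (Forcing).** Fix the protocol, its seed if any, and the law of the data of a group $U$. A set $C$ disjoint from $U$ *forces $Y$ on $U$ with probability $a$* if some machine, playing the role of $C$ on the edges between $C$ and $U$, has the following property. For every environment on the other edges leaving $U$, some member of $U$ outputs a model in $Y$ with probability at least $a$.

**Lemma 2 (Propagation).** *Let $U_1,\dots,U_h,U'$ be disjoint nonempty subsets of a benign set $H$ whose clients have independent datasets. Let $Y,G$ be closed sets and $0<a<1$. Assume the following.*

1. *For each $i$, some set $C_i$ forces $Y$ on $U_i$ with probability $a$, and the members of $C_i$ adjacent to $U_i$ lie outside $H$.*
2. *Under every attack that sees only the messages leaving $H$, with probability at least $1-\rho$, all outputs in $H$ belong to $G$ and are pairwise within $\xi$.*

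*Then $H\setminus U'$ forces $Y'=\{y\in G:\operatorname{dist}(y,Y)\le\xi\}$ on $U'$ with probability*
$$1-\frac{\rho}{1-(1-a)^h}.$$

*Proof.* Build a machine $\mu$ that runs the clients of $H\setminus U'$ honestly. On the edges between $C_i$ and $U_i$, it runs an independent copy of the corresponding forcing machine. On all other edges from outside $H$, it supplies empty messages. Its external edges are those leading to $U'$. Let $E$ be the event that some client inside $\mu$ outputs a model in $Y$.

We first bound $\Pr[E]$ in an arbitrary environment. Each $U_i$, together with its forcing machine, is itself a machine $\mu^i$. Let $E_i$ be the event that a member of $U_i$ outputs a model in $Y$. Lemma 1 gives $\mu^i_{E_i^c}\le(1-a)\sigma_i'$.

As in (4), $\Pr[\bigcap_iE_i^c]$ is a sum over transcripts of $\prod_i\mu^i_{E_i^c}$ times a factor for the rest of the system. Replacing each $\mu^i_{E_i^c}$ by the machine $\sigma_i'$ makes this sum equal to $1$. Therefore
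$$\Pr[E]\ge b:=1-(1-a)^h .$$

Applying Lemma 1 to $\mu$ now gives a machine $\sigma$ with $b\sigma\le\mu_E$. We show that $\sigma$ is the required forcing machine.

Fix any environment on the edges between $U'$ and $\mathcal V\setminus H$. Together with the $h$ forcing machines and the empty messages, it forms an attack of the kind in hypothesis 2. Let $E'$ be the event that no member of $U'$ outputs a model in $Y'$.

On $E\cap E'$, an output of $U'$ is outside $G$ or is more than $\xi$ from another benign output. Thus $\Pr_\mu[E\cap E']\le\rho$. By (4),
$$b\,\Pr\nolimits_\sigma[E']\le\Pr\nolimits_\mu[E\cap E']\le\rho .\qquad∎$$

The last lemma is a variant of Krieger's marker lemma [18].

**Lemma 3 (Marking).** *There is a shift-invariant rule that maps each word $z\in\mathcal Y^{\mathbb Z}$ to a set of markers in $\mathbb Z$ and a word of labels $(c_i)$. Its result at position $i$ depends only on entries within distance $D_0=O(k^3+k\log^*|\mathcal Y|)$, and:*

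*(i) distinct markers are more than $k$ apart;*

*(ii) $c_i=c_{i+1}$ unless $i$ is a marker;*

*(iii) $c_i\in\{z_{i-2k},\dots,z_{i+2k}\}$;*

*(iv) if $z$ has period three, there are no markers.*

*Proof.* Let $u_i=\min\{z_{i-k},\dots,z_{i+k}\}$. Call $i$ a *break* if $u_i\ne u_{i+1}$, and give it the name $(u_i,u_{i+1})$.

Two breaks $i<j\le i+k$ have different names. Suppose instead that both are named $(y,y')$.

- If $y<y'$, then $z_{j-k}=y$. This entry lies in the window of $i+1$, contradicting $u_{i+1}=y'$.
- If $y>y'$, then $z_{i+k+1}=y'$. This entry lies in the window of $j$, contradicting $u_j=y$.

Join two breaks if their distance is at most $k$. The resulting graph has degree at most $2k$, and the names color it properly. Linial's color reduction [19] produces a proper coloring with $O(k^2)$ colors in $O(\log^*|\mathcal Y|)$ local steps. Processing these colors greedily gives a maximal independent set, which we take as the set of markers. Each step has radius $k$.

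This proves (i), and every break is within distance $k$ of a marker. If $z$ has period three, then $u$ is constant, which proves (iv).

Let $p(i)$ be the largest marker below $i$, or $-\infty$ if there is none. Define
$$c_i=u_{\max\{p(i)+k+1,\ i-k\}} .$$
The index lies in $[i-k,i+k]$, which proves (iii). Only markers in $[i-2k,i-1]$ affect it, so the rule has the stated radius.

For (ii), suppose $i$ is not a marker. Then $p(i+1)=p(i)=p$. The indices defining $c_i$ and $c_{i+1}$ coincide unless $i-k\ge p+k+1$. In that case they are $i-k$ and $i-k+1$. Every marker is at most $p$ or at least $i+1$, so it is more than $k$ away from $i-k$. Hence $i-k$ is not a break, and $c_i=c_{i+1}$. ∎
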